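# Effective-Rank Targets Make Euclidean Planning Geodesic in JEPA World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

JEPA world models plan by minimizing the Euclidean distance between a predicted representation and a goal representation. Kang et al. (2026) proposed shaping this distance by learning the regularizer's target covariance. They proved that this removes planning regret for linear encoders in special Gaussian worlds. We ask whether a learned target can do the same in nonlinear worlds.

Under their condition-number constraint it cannot. On a flat torus, worst-case regret exceeds an absolute constant for every anisotropy bound and every width of at least five.

With a lower bound on the target's effective rank and unit-norm encodings, it can. Consider any compact Riemannian state space, possibly with walls, any Lipschitz dynamics, and any smooth positive data density. Every nearly optimal model then ranks plans by geodesic distance to the goal, with a uniform error that vanishes as the effective rank grows. The prediction loss and planner are unchanged, and no distance labels are used. Both results concern the population objective at small process noise, with the second-moment form of the regularizer.

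## 1 Introduction

A JEPA world model consists of an encoder $f$ and an action-conditioned predictor. Given a goal $g$, it rolls out a plan $U$ for $H$ steps in latent space and assigns it the cost

$$J_z(U)=\|\hat z_H(U)-f(g)\|^2 .$$

LeWorldModel (Maes et al., 2026) trains both components with a prediction loss and SIGReg (Balestriero and LeCun, 2025), which pulls the features toward an isotropic Gaussian.

Kang, Oh, Kim and Lee (2026) showed that this target can make $J_z$ disagree with the task cost even under exact prediction. Their AnisoWM learns the target covariance subject to a fixed trace and a condition-number bound $\kappa$. Their zero-regret theorem requires a square linear encoder, linear Gaussian dynamics, and a state covariance with two eigenvalues in the ratio $\kappa$. They note that their analysis does not cover unrestricted nonlinear training.

The nonlinear problem is global. With walls or periodic joints, even an encoder with the correct local metric can rank outcomes badly, since a straight latent segment may cut through a wall. Can a constraint on the target alone make one-step predictive training produce the correct global ranking?

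We first show that a condition-number bound cannot (Section 3). It selects a spectrum with jumps, which make the latent cost oscillate. We then constrain the entropy of the spectrum and normalize the encodings (Section 4). The selected latent inner product is a heat kernel whose logarithm recovers squared geodesic distance.

The contributions are as follows.

- **Alignment in general worlds.** Effective-rank targets give vanishing planning regret, uniformly over starts and goals, for jointly trained nonlinear models and their own autoregressive rollouts (Theorem 2). On closed manifolds, regret $\varepsilon$ requires only width polynomial in $1/\varepsilon$.
- **A separation between target families.** No tuning of $\kappa$ gives condition-number targets this property (Theorem 1).
- **The selected geometry.** We identify the optimal kernel and prove a Varadhan formula for it (Proposition 1).

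## 2 Related Work

**Latent world models.** Klindt et al. (2026) prove linear identifiability and optimal latent planning in isotropic Gaussian worlds. Nicollier et al. (2026) extend identifiability to special manifolds whose distribution the representation is constrained to match. Our target family requires no knowledge of the world's shape or density. Singh (2026), You et al. (2026) and Ren et al. (2026) document saturated or misleading latent distances in trained models.

**Representation regularization.** Kim et al. (2023) use the von Neumann entropy of normalized features as a regularizer. Mahoney and Orecchia (2011) show that entropy-regularized Laplacian trace minimization yields the heat kernel. That is our limiting problem without the unit-norm constraint. With the constraint, it is the quantum Maxwellian problem of Degond and Ringhofer (2003), studied by Méhats and Pinaud (2010) and Duboscq and Pinaud (2019). We need quantitative pointwise estimates in every dimension, so we construct the solution directly.

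**Geometry for planning.** Scaled Laplacian features encode commute time (Shehmar et al., 2026), and Hauri et al. (2026) obtain this scaling from log-determinant regularization. Commute time depends on the data distribution and does not in general order states as shortest paths do. Heat-kernel embeddings are classical (Bérard et al., 1994; Coifman and Lafon, 2006), and Huguet et al. (2023) use the formula of Varadhan (1967) to estimate geodesics from an explicitly computed heat kernel. Here the kernel is selected by training and contains an implicit potential, to which the classical formula does not directly apply.

## 3 Analysis: Condition-Number Targets and Planning Cost

### 3.1 Nonlinear worlds and joint training

**World.** The state space $M$ is a compact connected smooth Riemannian manifold of dimension $d$, with smooth and possibly empty boundary. Write $\operatorname{dist}$ for shortest-path distance within $M$. Actions lie in a compact Euclidean set $\mathcal A$, and the dynamics $T:M\times\mathcal A\to M$ are Lipschitz.

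The successor $x'$ is obtained by running reflected Brownian motion, with generator $\Delta$, for time $\eta$ from $T(x,a)$. In coordinates, this noise may be anisotropic and state dependent.

Training pairs $(x,a)$ have law $\mu$. We assume that the law $\nu$ of $T(x,a)$ has a smooth positive density. Observations determine the state, so encoders are functions on $M$.

**Planning.** A plan $U=(a_0,\dots,a_{H-1})$ from $x_0$ has noiseless trajectory $x_{j+1}=T(x_j,a_j)$. Call it *covered* if each $(x_j,a_j)$ lies in $\operatorname{supp}\mu$. Every plan is covered when $\mu$ has full support. The latent rollout is

$$\hat z_0=f(x_0),\qquad \hat z_{j+1}=p(\hat z_j,a_j).$$

The task cost is $J_*(U)=\mathbb E\operatorname{dist}(X_H,g)^2$, where $X_H$ is the noisy terminal state. Thus, as in the separation theorem of Kang et al., the task uses the metric in which the noise is isotropic. The *regret* on a compact candidate set is the excess task cost of a plan minimizing $J_z$ on that set.

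**Training.** We optimize over all $B$-Lipschitz encoders $f:M\to\mathbb R^D$, all $B'$-Lipschitz predictors $p:\mathbb R^D\times\mathcal A\to\mathbb R^D$, and a family of diagonal targets $\Lambda\succ0$ of trace one. The objective is

$$\mathcal L_\eta=\underbrace{\tfrac12\mathbb E\|p(f(x),a)-f(x')\|^2}_{\mathcal L_{\rm pred}}+\lambda\big[(\operatorname{tr}Y)^2+2\operatorname{tr}Y^2\big],\tag{1}$$

where

$$Y=\Lambda^{-1/2}\,\mathbb E[f(x')f(x')^\top]\,\Lambda^{-1/2}-I .$$

The bracket is the low-frequency limit of sign-symmetrized $\Lambda$Reg (Appendix E). Since $\Lambda\preceq I$, it is at least $\|\mathbb E[f(x')f(x')^\top]-\Lambda\|_F^2$.

### 3.2 The problem selected at small noise

Define

$$\mathcal E(f)=\int|\nabla f|^2d\nu,\qquad \Sigma(f)=\int ff^\top d\nu,\qquad K_f(x,y)=\langle f(x),f(y)\rangle .$$

**Lemma 1 (Small-noise reduction).**

(a) If $f$ is a bi-Lipschitz embedding, some Lipschitz predictor independent of $\eta$ achieves $\mathcal L_{\rm pred}=\eta(\mathcal E(f)+o(1))$.

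(b) Fix $B,B',H$ and let $\eta_n\to0$. Suppose the encoders $f_n$ are uniformly bounded and $\mathcal L_{\rm pred}(f_n,p_n)\le\eta_n(e_*+o(1))$. Along a subsequence, $f_n\to f$ uniformly, $\mathcal E(f)\le e_*$, and

$$J_z(U)\to\|f(x_H)-f(g)\|^2,\qquad J_*(U)\to\operatorname{dist}(x_H,g)^2,$$

uniformly over starts, goals and covered plans.

Training therefore minimizes $\mathcal E(f)$ subject to $\Sigma(f)$ lying in the target family. The proof is in Appendix A.

### 3.3 Planning separation for every anisotropy bound

AnisoWM uses the targets with $\operatorname{cond}(\Lambda)\le\kappa$. Consider the flat torus $\mathbb R^2/(2\pi\mathbb Z)^2$, with $\mathcal A=[-\pi,\pi]^2$, $T(x,a)=x+a$, and uniform $\mu$.

**Theorem 1 (Condition-number targets leave constant regret).** There is an absolute constant $c_0>0$ with the following property in this world. Fix $D\ge5$, $\kappa\ge1$, $\lambda>0$, and sufficiently large $B,B'$. For all sufficiently small $\eta$, every global minimizer of (1) has a goal and one-step plans $U,U'$ such that

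$$J_z(U')<J_z(U),\qquad J_*(U')\ge J_*(U)+c_0 .$$

For odd $D$, the same holds when encoders are restricted to have unit norm.

The regret on $\{U,U'\}$ is thus at least $c_0$, however large $D$ and $\kappa$ are. The last assertion shows that normalization alone does not repair the ranking. The proof is in Appendix B.

## 4 Method

### 4.1 Effective-rank target

Let $S(\Lambda)=-\operatorname{tr}\Lambda\log\Lambda$, so that $e^{S(\Lambda)}$ is the entropy effective rank. We train (1) under the constraints

$$\operatorname{tr}\Lambda=1,\qquad e^{S(\Lambda)}\ge r,\qquad \|f(x)\|=1\ \text{ for all }x.\tag{2}$$

The rank constraint prevents collapse while allowing the spectrum to decay gradually. The norm constraint imposes the trace budget at each state, and makes squared latent distance equal to $2-2K_f$.

### 4.2 Effect on planning geometry

Write $S(f)=S(\Sigma(f))$. The Lagrangian of the small-noise problem is

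$$F_t(f)=t\,\mathcal E(f)-S(f).$$

Let $L\ge0$ be the Neumann operator on $L^2(\nu)$ with quadratic form $\mathcal E$, and let $h_\tau$ be the kernel of $e^{-\tau L}$. Put

$$\vartheta(t)=\sup_{x,y}\big(-4t\log h_t(x,y)-\operatorname{dist}(x,y)^2\big)_+ .$$

It is known that $\vartheta(t)\to0$ as $t\to0$, and that $\vartheta(t)=O(t)$ if $M$ has no boundary (Appendix A).

Below, $C$ depends only on $(M,\nu)$ and may change between occurrences. We take $t\le1/2$, so constant factors can be absorbed into $t^{-C}$.

**Proposition 1 (Geometry selected by an entropy constraint).** For each $t\in(0,1/2]$ there is a bounded potential $V$ such that the kernel $K_t$ of $e^{-(tL+V)}$ equals one on the diagonal. Let $(E_j,\phi_j)_{j\ge1}$ be the orthonormal eigenpairs of $tL+V$ in increasing order, and set $f_t=(e^{-E_j/2}\phi_j)_j$. Then:

(i) Every unit-norm $f\in H^1(M;\ell^2)$ satisfies

$$F_t(f)-F_t(f_t)\ge\tfrac12\|K_f-K_t\|^2_{L^2(\nu\otimes\nu)} .$$

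(ii) For all $x,y\in M$,

$$\big|-4t\log K_t(x,y)-\operatorname{dist}(x,y)^2\big|\le C\big(\vartheta(t)+t\log(1/t)\big).$$

(iii) The map $f_t$ is $\exp(t^{-C})$-Lipschitz, and

$$E_j\ge0,\qquad E_j+2\ge t^Cj^{2/d},\qquad \sup_x\sum_je^{-E_j/2}\phi_j(x)^2\le t^{-C}.$$

The difficulty is that $V$ is implicit and depends on $t$, so it could act as a barrier that distorts distances. Appendix C bounds $V$ above by a local entropy density and shows that this density averages to $O(\log(1/t))$ along diffusion paths. That is negligible against the geodesic term $\operatorname{dist}^2/4t$.

### 4.3 Finite-horizon planning

**Theorem 2 (Geodesic alignment).** In every world of Section 3.1 there are constants $C,r_0$ and a function $\varepsilon(r)\to0$ as $r\to\infty$, depending only on $(M,\nu)$, with the following property. Fix

$$r\ge r_0,\qquad B\ge\exp(r^C),\qquad D\ge(\log B)^C,$$

a sufficiently large $B'$, any $\lambda>0$, and any horizon $H$. There is $t\asymp r^{-2/d}$ such that, for all sufficiently small $\eta$, every model within $B^{-C}\eta$ of the infimum of (1) under (2) satisfies $J_z(U)<2$ and

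$$\Big|-4t\log\big(1-\tfrac12J_z(U)\big)-J_*(U)\Big|\le\varepsilon(r)\tag{3}$$

for every start, goal and covered plan.

Consequently, Euclidean latent planning has regret at most $2\varepsilon(r)$ on every candidate set of covered plans. If $M$ has no boundary, then $\varepsilon(r)\le Cr^{-2/d}\log r$.

The transformation of $J_z$ in (3) is increasing, so the planner never has to compute it. The data density affects the constants but not the limiting ranking. On closed manifolds, choosing $B=\exp(r^C)$ gives width polynomial in the inverse regret.

**Corollary 1 (Closed-loop goal reaching).** In Theorem 2, suppose that from any state, every state within distance $\ell$ is the noiseless endpoint of a covered $H$-step plan. Assume $\epsilon:=2\sqrt{\varepsilon(r)}<\ell$. Repeatedly execute a covered plan minimizing $J_z$. With probability tending to one as $\eta\to0$, the agent is within $\epsilon$ of $g$ after

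$$\big\lceil\operatorname{dist}(x_0,g)/(\ell-\epsilon)\big\rceil$$

rounds.

A short-horizon planner therefore makes progress around obstacles at nearly the full rate of $\ell$ per round. Both proofs are in Appendix D.

## 5 Conclusion

Learning the regularizer's target can align Euclidean latent planning with shortest-path distance in general nonlinear worlds, but the choice of target family is decisive. A condition-number bound leaves constant regret in a homogeneous, fully actuated world. An effective-rank bound with normalized encodings drives regret to zero in every smooth compact world considered here. Appendix E states the limits of the analysis.

## A Technical Preliminaries

### A.1 Standard facts

Let $0=\omega_1\le\omega_2\le\cdots$ be the eigenvalues of $L$. Let $\rho_f$ be the operator on $L^2(\nu)$ with kernel $K_f$. It has the same nonzero eigenvalues as $\Sigma(f)$, and $\mathcal E(f)=\operatorname{tr}(L\rho_f)$.

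**(P1) Nash inequality.** We have

$$\|\psi\|_2^{2+4/d}\le C\big(\mathcal E(\psi)+\|\psi\|_2^2\big)\|\psi\|_1^{4/d}.$$

Consequently $e^{-\tau}h_\tau\le C\tau^{-d/2}$ and $1+\omega_j\ge j^{2/d}/C$.

**(P2) Elliptic regularity.** If $\psi$ is in the domain of $L$ and both $\psi$ and $L\psi$ are bounded, then $\psi\in W^{2,q}$ for all $q<\infty$. For $0<\ell\le1$,

$$\ell\|\nabla\psi\|_\infty+\ell^{3/2}[\nabla\psi]_{1/2}\le C\big(\|\psi\|_\infty+\ell^2\|L\psi\|_\infty\big).$$

Here $[\cdot]_{1/2}$ is the Hölder seminorm in a fixed finite atlas.

**(P3) Weak Harnack inequality.** If such a function satisfies $\psi\ge0$ and $L\psi\ge-b$ on a ball of radius $4R\le1/C$, with $b\ge0$, then on the concentric ball of radius $R$,

$$\operatorname{avg}\psi\le C(\inf\psi+bR^2).$$

Facts (P2) and (P3) follow from Gilbarg and Trudinger (2001, Chapter 9 and Theorem 8.18), after even reflection at the boundary.

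**(P4) Gaussian upper bound.** Let $\mathcal G\ge0$ be $L$ plus a bounded potential. If the kernel of $e^{-\tau\mathcal G}$ is at most $N\tau^{-d/2}$ for all $\tau>0$, then it is at most

$$eN\tau^{-d/2}\Big(1+\frac{\operatorname{dist}^2}{4\tau}\Big)^{d/2}e^{-\operatorname{dist}^2/4\tau}.$$

This is Coulhon and Sikora (2008, Theorem 4.1). To check its Davies–Gaffney hypothesis, let $|\nabla\zeta|\le\alpha$. Conjugation by $e^\zeta$ lowers the real part of the quadratic form by at most $\alpha^2$, so $\|e^\zeta e^{-\tau\mathcal G}e^{-\zeta}\|\le e^{\tau\alpha^2}$. Take $\zeta$ to be $\alpha$ times the distance to a set and optimize $\alpha$.

**(P5) Varadhan's formula.** Uniformly on $M\times M$, $-4t\log h_t\to\operatorname{dist}^2$. This is Norris (1997), applied to the double of $M$ if there is a boundary.

Without boundary, $h_t\ge C^{-1}t^{-d/2}e^{-\operatorname{dist}^2/4t}$ for $t\le1/2$. The unweighted bound is in Hsu (2002, Section 5.3). Conjugation by the square root of the density turns $L$ into $-\Delta$ plus a bounded potential, which gives the weighted bound.

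**(P6) Trace inequalities.** If $\rho\ge0$ has decreasing eigenvalues $v_j$, then $\operatorname{tr}(L\rho)\ge\sum_jv_j\omega_j$ (Ky Fan). On positive operators of trace one, $S$ is concave and

$$\operatorname{tr}\rho(\log\rho-\log\rho')\ge\tfrac12\|\rho-\rho'\|_1^2\ge\tfrac12\|\rho-\rho'\|_{\rm HS}^2$$

(quantum Pinsker).

### A.2 Proof of Lemma 1

Let $P_\tau$ be the reflected Brownian semigroup and $q_0$ the density of $\nu$. The bias–variance decomposition is

$$\mathcal L_{\rm pred}=\tfrac12\mathbb E\|p(f(x),a)-P_\eta f(T(x,a))\|^2+\tfrac12\int\big(P_\eta|f|^2-|P_\eta f|^2\big)d\nu .$$

Differentiating $P_\tau|P_{\eta-\tau}f|^2$ shows that the second term equals

$$\int_0^\eta\!\!\int|\nabla P_{\eta-\tau}f|^2\,P_\tau q_0\,d{\rm vol}\,d\tau=(1+o(1))\int_0^\eta\mathcal E(P_\tau f)\,d\tau.\tag{4}$$

The $o(1)$ is independent of $f$, because $P_\tau q_0/q_0\to1$ uniformly.

(a) Extend $p(z,a)=f(T(f^{-1}z,a))$ by Kirszbraun's theorem. Since $f\in H^1$, the spectral theorem gives $P_\tau f\to f$ in $H^1$ and $\|P_\eta f-f\|_2^2=o(\eta)$. The claim follows.

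(b) Arzelà–Ascoli gives a uniform subsequential limit $f$. By (4), there are $\tau_n\le\eta_n$ with $\mathcal E(P_{\tau_n}f_n)\le e_*+o(1)$. These functions converge to $f$, so $\mathcal E(f)\le e_*$ by lower semicontinuity.

The loss bound and the Lipschitz bound make $p_n$ locally bounded. Pass to a locally uniform limit $p$. As the loss vanishes, $p(f(x),a)=f(T(x,a))$ holds $\mu$-almost everywhere, hence on $\operatorname{supp}\mu$. Induction over the $H$ steps gives the limit of $J_z$. The limit of $J_*$ follows because $T$ is Lipschitz and the noise vanishes uniformly in probability. ∎

## B Proof of Theorem 1

**Limiting minimizers.** Let $e_*$ be the minimum of $\sum_{j\le D}v_j\omega_j$ over admissible spectra. By Ky Fan, $\mathcal E(f)\ge e_*$ whenever $\Sigma(f)$ is admissible.

Equality is attained by weighting the first $D$ real Fourier modes. This encoder is bi-Lipschitz because $D\ge5$. For odd $D$, averaging the variances within each sine–cosine pair preserves optimality and gives unit norm. Since $x'$ is uniform, the regularizer vanishes for this encoder.

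Global minimizers of (1) therefore have objective at most $\eta(e_*+o(1))$. Their second moments are bounded, so they are uniformly bounded. By Lemma 1, each subsequential limit $f$ has admissible $\Sigma(f)$ and $\mathcal E(f)=e_*$.

**Their spectra.** Let $v_1\ge\dots\ge v_D$ be the spectrum of such a limit, with $v_j=0$ for $j>D$. For $j\le D$, we have $v_j=v_1$ if $\omega_j<e_*$ and $v_j=v_D$ if $\omega_j>e_*$. Otherwise, moving $v_j$ toward that value and renormalizing would lower the energy without raising the condition number.

Write $\rho_f=\int_0^\infty\Pi_s\,ds$, where $\Pi_s$ projects onto the eigenspaces with eigenvalue above $s$. Equality in Ky Fan forces each $\Pi_s$ to project onto lowest eigenfunctions of $L$. Hence $a_k=\|\hat f(k)\|^2$, for $k\in\mathbb Z^2$, lies between the extreme values of $\{v_j:\omega_j=|k|^2\}$. It follows that:

- $a_k\ge a_{k'}$ whenever $|k|<|k'|$;
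- $a_k=0$ for large $|k|$;
- off the two circles $|k|^2\in\{e_*,\omega_D\}$, $a_k$ takes at most three values.

After swapping axes if necessary, $a_{(1,0)}=\max_{k\ne0}a_k>0$. Put $b_0=1$, $b_k=a_k/a_{(1,0)}$ for $k\ne0$, and $K(y)=\sum_kb_ke^{ik\cdot y}$. By Parseval, the average over $g$ of $\|f(g+y)-f(g)\|^2$ is a decreasing affine function of $K(y)$.

Write $|y|=\operatorname{dist}(y,0)$. It suffices to find an absolute $c_0>0$ such that every such $K$ has points with

$$|y'|^2>|y|^2+2c_0,\qquad K(y')>K(y).$$

Some goal then has a strict ranking reversal, which persists at small noise by Lemma 1.

**Approximate monotonicity is impossible.** Suppose there is no such $c_0$. Then there are kernels $K_n$, with varying $D$ and $\kappa$, and numbers $c_n\to0$ such that

$$K_n(y)\ge K_n(y')\quad\text{whenever }|y'|^2>|y|^2+c_n.\tag{5}$$

Pass to a subsequence along which each coefficient $b^n_k\in[0,1]$ converges, and each exceptional radius converges in $[0,\infty]$. The limiting coefficients are nonincreasing in $|k|$ and take finitely many values. They therefore equal a constant $b_\infty$ for large $|k|$. Thus $K_n\to b_\infty\delta_0+P$ in distributions, for a trigonometric polynomial $P$.

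By (5), $P(y)\ge P(y')$ whenever $0<|y|<|y'|$. So $P$ is radial near zero, and by analyticity its lift to $\mathbb R^2$ is rotation invariant. Having finitely many frequencies, it is constant. Since $b_0^n=b^n_{(1,0)}=1$, we get $b_\infty=1$ and $P=0$.

On a compact set avoiding $0$ and $(\pi,\pi)$, (5) bounds $K_n$ between two fixed smooth averages of $K_n$. One is supported on a small annulus around $0$, and the other near $(\pi,\pi)$. Both tend to zero, so $K_n\to0$ uniformly on such sets.

Along $k=(1+2j,0)$, $j\ge0$, the coefficients decrease from 1 to 0 through at most five values. Hence some $k_n$ satisfies

$$\tfrac14\le b^n_{k_n}-b^n_{k_n+(2,0)}=\int K_n(y)e^{-ik_n\cdot y}w(y)\,d\nu,\qquad w(y)=1-e^{-2iy_1}.$$

The function $w$ vanishes at $0$ and at $(\pi,\pi)$. Let $\chi_s$ be the sum of two copies of a fixed smooth bump, rescaled to radius $s$ and equal to one near these points. By scaling, the absolute Fourier coefficients of $\chi_sw$ sum to $O(s)$. Fix $s$ so that this sum is at most $1/8$.

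Since $|b_k^n|\le1$, the term $\chi_sw$ contributes at most $1/8$ to the integral. The contribution of $(1-\chi_s)w$ tends to zero. This is a contradiction. ∎

## C Proof of Proposition 1

### C.1 A bounded dual problem

Fix $m>0$ and $m'>e^{m/2}\sup h_{t/2}$. All constants below are independent of $m$ and $m'$. Minimize

$$\Phi(V)=\operatorname{tr}e^{-(tL+V)}+\int V\,d\nu\qquad\text{over }-m\le V\le m'.$$

The trace is the supremum of $\sum_j\exp(-\langle\psi_j,(tL+V)\psi_j\rangle)$ over finite orthonormal families in $H^1$. It is therefore weak-* lower semicontinuous, and a minimizer exists.

For a minimizer, let $A=tL+V$ have eigenpairs $(E_j,\phi_j)$, and let $k_s$ be the kernel of $e^{-sA}$. Set

$$v_j=e^{-E_j},\qquad f=(\sqrt{v_j}\,\phi_j)_j,\qquad n=|f|^2,\qquad \sigma=\sum_jE_jv_j\phi_j^2 .$$

Since $V$ is bounded, $\|\phi_j\|_\infty=O(e^{sE_j})$ for every $s>0$. By (P1) and (P2), these series converge in $W^{2,q}$ for every finite $q$ and satisfy Neumann conditions.

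The derivative of $\Phi$ is $1-n$. Thus, almost everywhere, $V=m'$ on $\{n>1\}$ and $V=-m$ on $\{n<1\}$. The eigenvalue equations give

$$\tfrac t2Ln=\sigma-Vn-t|\nabla f|^2.\tag{6}$$

Because $Ee^{-E}\le e^{-E/2}$, we have $\sigma(x)\le k_{1/2}(x,x)\le e^{m/2}h_{t/2}(x,x)<m'$. Hence $Ln<0$ on $\{n>1\}$. But

$$\int(n-1)_+Ln\,d\nu=\mathcal E((n-1)_+)\ge0,$$

so $n\le1$. In particular $\sum_jv_j\le1$, $E_j\ge0$ and $\sigma\ge0$.

On $\{n=1\}$ we have $Ln=0$ almost everywhere, so $V=\sigma-t|\nabla f|^2$ there. Elsewhere $V=-m$. Therefore

$$V\le\sigma\quad\text{almost everywhere}.\tag{7}$$

### C.2 Exponential integrability of the entropy density

We have

$$\int Vn\,d\nu=\int V\,d\nu+m\int(1-n)\,d\nu\ge\langle1,A1\rangle\ge0.$$

Integrating (6) thus gives $t\mathcal E(f)\le-\sum_jv_j\log v_j$. Apply $-v\log v\le va+e^{-a}$ with $a=t\omega_j/2$, followed by Ky Fan:

$$t\mathcal E(f)\le\tfrac t2\mathcal E(f)+\operatorname{tr}e^{-tL/2}.$$

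So $\sum_jv_j(1+\omega_j)\le1+\mathcal E(f)\le t^{-C}$. Since the $v_j$ decrease, $v_j\le t^{-C}j^{-1-2/d}$.

Let $\theta=1/(d+2)$, so that $(1-\theta)(1+2/d)>1$. Apply Jensen's inequality with weight $v_j\phi_j(x)^2$ at $E_j$ and weight $1-n(x)$ at zero. After integration,

$$\int e^{\theta\sigma}d\nu\le1+\sum_jv_j^{1-\theta}\le t^{-C}.$$

A second application shows that every bounded probability density $q$ satisfies

$$\int\sigma q\,d\nu\le C\log(1/t)+C\log\|q\|_\infty.\tag{8}$$

### C.3 A positive supersolution

For $s\le2$, the Feynman–Kac formula, Jensen's inequality, (7) and (8) give

$$e^{-sA}1(x)\ge\exp\Big(-\int_0^s\!\!\int\sigma\,h_{t\tau}(x,\cdot)\,d\nu\,d\tau\Big)\ge t^C .$$

For $s\ge1$, Cauchy–Schwarz gives $k_s(x,y)\le\sqrt{n(x)n(y)}$. Hence

$$u=\int_1^\infty e^{1-s}e^{-sA}1\,ds=(A+1)^{-1}e^{-A}1$$

satisfies

$$t^C\le u\le\sqrt n\le1,\qquad 0\le(A+1)u\le1.\tag{9}$$

Let $Q$ be the quadratic form of $A+2$. Integration by parts gives

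$$Q(u\psi)=t\int u^2|\nabla\psi|^2d\nu+\int\psi^2u\,(A+2)u\,d\nu\ge t^C\big(\mathcal E(\psi)+\|\psi\|_2^2\big).$$

The min–max principle yields $E_j+2\ge t^Cj^{2/d}$. Combining the same inequality with (P1) and (9) yields

$$\|\chi\|_2^{2+4/d}\le t^{-C}Q(\chi)\|\chi\|_1^{4/d}.$$

Since $e^{-s(A+2)}u\le u$, this semigroup has $L^1$ operator norm at most $t^{-C}$. For $\|\chi\|_1=1$, the function $y(s)=\|e^{-s(A+2)}\chi\|_2^2$ therefore satisfies $-y'\ge t^Cy^{1+2/d}$. Integrating and using duality,

$$e^{-2s}k_s\le t^{-C}s^{-d/2}\qquad(s>0).\tag{10}$$

At $s=1/2$ this gives $\sum_je^{-E_j/2}\phi_j^2\le t^{-C}$, and consequently

$$V\le\sigma\le t^{-C},\qquad |Af|\le t^{-C}.\tag{11}$$

### C.4 A modulus of continuity

This step adapts an oscillation argument for harmonic maps with small range (Caffarelli, 1982). It uses only the upper bound on $V$.

Fix a unit vector $\xi\in\ell^2$ and put $\psi=\langle f,\xi\rangle$. Let $a$ and $b$ be the infimum and supremum of $\psi/u$ on a ball of radius $4R$. There, both $w=\psi-au$ and $w=bu-\psi$ lie in $[0,t^{-C}]$. By (9) and (11), both satisfy

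$$tLw=Aw-Vw\ge-t^{-C}.$$

Their sum is $(b-a)u\ge t^C(b-a)$.

Let $\operatorname{osc}(R)$ be the oscillation of $\psi/u$ on the concentric ball of radius $R$. Since $u\le1$, the infima of the two functions on that ball sum to at most $\operatorname{osc}(4R)-\operatorname{osc}(R)$. Applying (P3) to both gives

$$\operatorname{osc}(R)\le(1-t^C)\operatorname{osc}(4R)+t^{-C}R^2 .$$

Iteration yields $\operatorname{osc}(R)\le t^{-C}R^\beta$ with $\beta=t^C$, uniformly in $\xi$.

By (9), $|f/u|\ge1$. Radial projection onto the unit sphere is 1-Lipschitz outside the unit ball. So $\bar f=f/\sqrt n$ satisfies

$$|\bar f(x)-\bar f(y)|\le t^{-C}\operatorname{dist}(x,y)^\beta.\tag{12}$$

### C.5 A gradient bound and the unit diagonal

Let $G=\sup|\nabla\bar f|^2$, which is finite. Since $|\nabla f|^2=|\nabla\sqrt n|^2+n|\nabla\bar f|^2$, equation (6) becomes

$$t\sqrt n\,L\sqrt n=\sigma-Vn-tn|\nabla\bar f|^2 .$$

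If $m>tG$, then $L\sqrt n>0$ on $\{n<1\}$. But $\int(1-\sqrt n)L\sqrt n\,d\nu=-\mathcal E(\sqrt n)\le0$. Therefore

$$m>tG\quad\Longrightarrow\quad n\equiv1.\tag{13}$$

It follows that $V\ge-tG$ in all cases. Indeed, $V=\sigma-t|\nabla\bar f|^2$ on $\{n=1\}$. If $\{n<1\}$ is nonempty, then $V=-m\ge-tG$ there by (13).

Set $\ell=(1+G)^{-1/2}$. By (11), $|Lf|\le t^{-C}\ell^{-2}$. Applying (P2) to each $\langle f,\xi\rangle$ gives

$$\ell\|\nabla f\|_\infty+\ell^{3/2}[\nabla f]_{1/2}\le t^{-C}.$$

The same bound holds for $\bar f$, by the chain rule and $\sqrt n\ge t^C$.

For $R\le1/C$, Taylor's formula and (12) give

$$\sqrt G\le t^{-C}R^{\beta-1}+CR^{1/2}[\nabla\bar f]_{1/2}.$$

Taking $R=\gamma\ell$, we obtain

$$\ell\sqrt G\le t^{-C}\big(\ell^\beta/\gamma+\gamma^{1/2}\big).$$

Choose $\gamma$ to be a fixed large power of $t$, so that the second term is at most $1/4$. If $G\ge1$, the left side is at least $1/2$, which forces $\ell^\beta\ge t^C$. Hence $G\le\exp(t^{-C})$.

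This bound is independent of $m$. Taking $m$ large, (13) gives $n\equiv1$. Set $f_t=f$ and $K_t=k_1$. Existence and part (iii) are now proved.

### C.6 Optimality and kernel asymptotics

Let $f$ now be any unit-norm $H^1$ map. Then $\operatorname{tr}\rho_f=1$ and $\operatorname{tr}(V\rho_f)=\int V\,d\nu$, so

$$\operatorname{tr}\rho_f\big(\log\rho_f-\log e^{-A}\big)=F_t(f)+\int V\,d\nu .$$

The left side vanishes at $f_t$. Pinsker's inequality gives (i).

Apply (P4) to $(A+2)/t$, using (10), and also to $L+1$. This gives

$$K_t\le t^{-C}e^{-\operatorname{dist}^2/4t},\qquad h_\tau\le\tau^{-C}e^{-\operatorname{dist}^2/4\tau}\quad(\tau\le1/2).\tag{14}$$

For the lower bound, consider the bridge from $x$ to $y$ in time $t$ of the diffusion generated by $-L$. Its density at time $\tau$ satisfies

$$q_\tau(z)=\frac{h_\tau(x,z)h_{t-\tau}(z,y)}{h_t(x,y)}\le\big(\tau(t-\tau)\big)^{-C}e^{\vartheta(t)/4t}.$$

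Here we used (14), the definition of $\vartheta$, and

$$\frac{\operatorname{dist}(x,z)^2}{\tau}+\frac{\operatorname{dist}(z,y)^2}{t-\tau}\ge\frac{\operatorname{dist}(x,y)^2}{t}.$$

The Feynman–Kac formula, Jensen's inequality, (7) and (8) now give

$$\begin{aligned}\log K_t(x,y)&\ge\log h_t(x,y)-\frac1t\int_0^t\!\!\int\sigma q_\tau\,d\nu\,d\tau\\&\ge-\frac{\operatorname{dist}(x,y)^2}{4t}-\frac{C\vartheta(t)}t-C\log(1/t).\end{aligned}$$

Together with (14), this proves (ii). ∎

## D Finite Width and Finite-Horizon Planning

### D.1 Matching the effective rank

For $R\le1$, take a maximal $R$-separated set $\{y_i\}$ in $M$. Let $b_R(x)$ be the normalization of the vector with entries $(2-\operatorname{dist}(x,y_i)/R)_+$.

This map has at most $CR^{-d}$ coordinates and is $(C/R)$-Lipschitz. Its kernel lies in $[0,1]$ and vanishes beyond distance $4R$. Hence $\|\rho_{b_R}\|\le CR^d$ and

$$S(b_R)\ge d\log(1/R)-C.$$

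**Lemma 2.** For every sufficiently large $r$ there is $t\asymp r^{-2/d}$ with $S(f_t)=\log r$.

*Proof.* Nonnegativity of relative entropy and Proposition 1(i) give

$$-\log\operatorname{tr}e^{-tL}\le F_t(f_t)\le F_t(b_{\sqrt t}).$$

So $F_t(f_t)=-\frac d2\log(1/t)+O(1)$. The inequality $F_{t/2}(f_{t/2})\le F_t(f_t)-\frac t2\mathcal E(f_t)$ then gives $t\mathcal E(f_t)\le C$. Thus

$$S(f_t)=\tfrac d2\log(1/t)+O(1).$$

Adding Proposition 1(i) at $t$ and at $t'$ gives

$$\|K_t-K_{t'}\|_2^2\le|t-t'|\,|\mathcal E(f_t)-\mathcal E(f_{t'})|.$$

Each eigenvalue of $\rho_{f_t}$ is therefore continuous in $t$. By Proposition 1(iii) and dominated convergence, so is $S(f_t)$. The intermediate value theorem finishes the proof. ∎

Fix this $t$ from now on.

### D.2 A finite-width competitor

**Lemma 3.** Let $0<\delta<1/10$ and $D\ge(t^{-1}\log(1/\delta))^C$. There is a unit-norm bi-Lipschitz embedding $f^\circ:M\to\mathbb R^D$ with

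$$\operatorname{Lip}f^\circ\le\exp(t^{-C}),\quad \Sigma(f^\circ)\succ0,\quad S(f^\circ)>\log r,\quad \mathcal E(f^\circ)<\mathcal E(f_t)+\delta .$$

*Proof.* Let $\zeta=t^{C'}\delta$, with $C'$ a large constant. By Proposition 1(iii), some $J\le(t^{-1}\log(1/\delta))^C$ satisfies

$$\sup_x\sum_{j>J}(1+E_j)v_j\phi_j(x)^2\le\zeta .$$

Truncate $f_t$ to its first $J$ coordinates and normalize, obtaining $f^J$. Then $|\nabla f^J|^2\le|\nabla f_t|^2/(1-\zeta)$.

The matrix $\Sigma(f^J)$ lies between $\operatorname{diag}(v_j)_{j\le J}$ and $(1-\zeta)^{-1}$ times that matrix. Its eigenvalues thus satisfy $v_j\le v_j'\le v_j/(1-\zeta)$, and

$$S(f^J)\ge\sum_{j\le J}v_j'E_j+\log(1-\zeta)\ge\log r-3\zeta .$$

Choose $b=b_R$ with $S(b)\ge2\log r+1$ and at most $Cr^2$ coordinates. Fix a smooth embedding $\iota$ of $M$ into a unit sphere, and set

$$\tilde f=\big(\sqrt{1-8\zeta}\,f^J,\ \sqrt{4\zeta}\,b,\ \sqrt{4\zeta}\,\iota\big).$$

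This map has unit norm, and its last block makes it bi-Lipschitz. Its operator $\rho_{\tilde f}$ is a convex combination of the three operators, so concavity gives $S(\tilde f)\ge\log r+\zeta$. Moreover,

$$\mathcal E(\tilde f)\le\mathcal E(f_t)+4\zeta\big(\mathcal E(b)+\mathcal E(\iota)\big)<\mathcal E(f_t)+\delta$$

for large $C'$.

Finally, pad $\tilde f$ with zeros and add $s\psi$, where $\psi:M\to\mathbb R^D$ is smooth with linearly independent coordinates. The determinant of $\Sigma(\tilde f+s\psi)$ is a nonzero polynomial in $s$, so it is nonzero for small $s\ne0$. Normalization preserves linear independence, and the other properties persist for small $s$. ∎

### D.3 Proof of Theorem 2

**Constants.** Proposition 1(ii) gives $k_{\min}:=\min K_t\ge e^{-C/t}$. Choose the exponent in $B\ge\exp(r^C)$ so that $B$ exceeds $1/k_{\min}$ and the Lipschitz bounds in Proposition 1 and Lemma 3.

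Suppose a unit-norm $B$-Lipschitz map $f$ has $|K_f-K_t|\ge k_{\min}/4$ somewhere. The difference is then at least $k_{\min}/8$ on a product of two balls of radius $k_{\min}/(32B)$. Consequently there is $\delta=B^{-C}$ such that

$$\|K_f-K_t\|_2^2\le2\delta\quad\Longrightarrow\quad\|K_f-K_t\|_\infty<k_{\min}/4.\tag{15}$$

Lemma 3 applies with this $\delta$ once $D\ge(\log B)^C$. Let $B'$ exceed the Lipschitz constant of the predictor that Lemma 1(a) provides for $f^\circ$.

**Upper bound on the objective.** For small $\eta$, the matrix $\mathbb E[f^\circ(x')f^\circ(x')^\top]$ is positive definite, has trace one, and has entropy above $\log r$. Rotate the latent coordinates to make it diagonal and use it as $\Lambda$. The regularizer vanishes, so

$$\inf\mathcal L_\eta\le\eta\big(\mathcal E(f_t)+\delta+o(1)\big).$$

**Nearly optimal models.** Take any $\eta_n\to0$ and any models within $\delta\eta_n$ of the infimum. By Lemma 1(b), a subsequence of the encoders converges to a unit-norm $B$-Lipschitz map $f$ with $\mathcal E(f)\le\mathcal E(f_t)+2\delta$.

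The regularizers tend to zero, so $\Lambda_n\to\Sigma(f)$ and $S(f)\ge\log r=S(f_t)$. Hence

$$F_t(f)-F_t(f_t)\le2t\delta\le\delta.$$

Proposition 1(i) and (15) give $\|K_f-K_t\|_\infty<k_{\min}/4$. By Lemma 1(b), for large $n$,

$$\tfrac12K_t(x_H,g)\le1-\tfrac12J_z(U)\le\tfrac32K_t(x_H,g),\qquad |J_*(U)-\operatorname{dist}(x_H,g)^2|\le t,$$

uniformly over starts, goals and covered plans. Proposition 1(ii) now gives (3), with

$$\varepsilon(r)=C\big(\vartheta(t)+t\log(1/t)\big).$$

Every sequence of nearly optimal models has such a subsequence. Therefore (3) holds for all of them once $\eta$ is small enough. Applying (3) to the selected plan and to a task-optimal plan bounds the regret by $2\varepsilon(r)$. The assertions about $\varepsilon(r)$ follow from (P5) and Lemma 2. ∎

### D.4 Proof of Corollary 1

Suppose a round starts at distance $s$ from the goal. Some covered plan ends at noiseless distance $(s-\ell)_+$. For small $\eta$, the selected plan therefore satisfies

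$$\operatorname{dist}(x_H,g)^2\le(s-\ell)_+^2+3\varepsilon(r).$$

With probability tending to one uniformly, noise moves the endpoint by less than $(2-\sqrt3)\sqrt{\varepsilon(r)}$. The next round then starts at distance at most $\max\{s-(\ell-\epsilon),\epsilon\}$. Iterate and take a union bound over the finitely many rounds. ∎

## E Scope of the Analysis

**Relation to $\Lambda$Reg.** Give the standardized features $\Lambda^{-1/2}z$ independent random signs, and multiply the SIGReg knots by $\beta$. For batch size $N$, direction $\theta$ and frequency $s$, the expected statistic is

$$N\big(\varphi-e^{-s^2/2}\big)^2+1-\varphi^2,\qquad \varphi=\mathbb E\cos\big(s\,\theta^\top\Lambda^{-1/2}z\big).$$

For bounded standardized features, $\varphi-e^{-s^2/2}=-\frac12s^2\theta^\top Y\theta+O(s^4)$. Also,

$$\mathbb E_\theta(\theta^\top Y\theta)^2=\frac{(\operatorname{tr}Y)^2+2\operatorname{tr}Y^2}{D(D+2)}.$$

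After division by $N\beta^4$, the statistic thus converges to a constant multiple of the regularizer in (1) as $\beta\to0$ and $N\beta^2\to\infty$. The theorems make no claim about SIGReg at its default bandwidth, which also constrains the mean and higher moments.

**Precision.** By (3), $1-J_z/2$ is roughly $e^{-\operatorname{dist}^2/4t}$. Distant outcomes are therefore separated by exponentially small margins. This accounts for the tight optimization tolerance in Theorem 2. The noise threshold is not quantified.

**What is not covered.** The results describe population optima over Lipschitz classes. They do not address sample complexity or the convergence of gradient training, and no experiments are reported. The task metric is assumed to be the noise metric. Some such link is necessary, because training never observes the task.
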